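# How Many Next States Does Polynomial-Time Bellman Residual Minimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision problems whose optimal action-value function $Q^*$ is linear in $d$ known features. The data are those of Bellman residual minimization: state-action pairs drawn i.i.d. from a distribution $\mu$ with bounded concentrability, each with its reward and $k$ independent next states. If computation is free, $k=2$ is known to be enough. We ask what polynomial time requires.

Let $H=1/(1-\gamma)$ and normalize values to $[-1,1]$. We prove that a linear program on the pairwise products of the features estimates $Q^*$ within $\varepsilon$ in $L_1(\mu)$, using polynomially many pairs and $k=\tilde O(H/\varepsilon^2)$. We then give two conditional lower bounds for this sampling scheme. If learning parity with noise is hard, no polynomial-time algorithm reaches a small constant accuracy, or finds a near-optimal policy, with $k\le H^{1-\Omega(1)}$. This holds with two actions and constant concentrability. If planted constraint satisfaction is hard, no algorithm that is polynomial in all the parameters estimates $Q^*$ with $k\le d^{-\Omega(1)}H/\varepsilon^2$. Under the latter assumption, an efficient algorithm needs essentially as many next states per pair as a tabular one.

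**Keywords:** Markov decision processes, Bellman residual minimization, double sampling, approximate linear programming, computational-statistical gaps

## 1. Introduction

This paper concerns the solution of a Markov decision problem (MDP) with a linear approximation space and sampled transitions. We use the sampling scheme of Bellman residual minimization (BRM) (Baird, 1995; Maillard et al., 2010): $n$ state-action pairs are drawn from a distribution $\mu$, and a generative model is called $k$ times at each of them.

The usual choice is $k=2$, because the product of two independent temporal differences is an unbiased estimate of the squared residual. Maillard et al. (2010) proved that, for a fixed policy, the minimizer of this estimate generalizes, and it is computed by solving a linear system. For control they run policy iteration, so their bound requires the space to approximate the value function of every policy that the algorithm visits.

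**Motivation.** One would like to assume only that the space contains $Q^*$. Statistically, the second next state makes this possible. With $k=1$, realizability and concentrability do not give polynomial sample complexity (Foster et al., 2022). With $k=2$, one can minimize the residual of the optimal Bellman operator (Duan et al., 2021). Repeated next states also allow exploration (Mhammedi et al., 2024) and a sample size with optimal dependence on the horizon (Xi and Xie, 2026). These methods solve a nonconvex problem or test every candidate function. Lee and Yang (2026) study the geometry and stationary points of the nonconvex residual.

Approximate linear programming (Schweitzer and Seidmann, 1985; de Farias and Van Roy, 2003, 2004) is efficient, but it relies on accurate expectations at each sampled pair. On the negative side, the hardness results of Kane et al. (2022) and Golowich et al. (2024) concern learners that are not given a covering distribution. These works leave open whether double sampling, or any small number of next states, supports an efficient algorithm when $\mu$ has good coverage.

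**Contribution.** Write $H=1/(1-\gamma)$, normalize values to $[-1,1]$, and assume that $Q^*$ is linear in $d$ features. We prove three results.

1. A linear program estimates $Q^*$ within $\varepsilon$ in $L_1(\mu)$ with $k=O(H\varepsilon^{-2}\log n)$ and polynomial $n$ (Theorem 5). It needs concentrability only for an optimal policy.
2. If learning parity with noise is hard, $k\le H^{1-\Omega(1)}$ is insufficient in polynomial time, both for estimating $Q^*$ and for finding a near-optimal policy (Theorem 7). The instances have two actions and concentrability 30, and the accuracy is $1/100$.
3. If planted constraint satisfaction is hard, $k\le d^{-\Omega(1)}H/\varepsilon^2$ is insufficient for estimating $Q^*$ in time polynomial in all the parameters (Theorem 8).

With our normalization, $H/\varepsilon^2$ is, up to logarithms, the minimax number of samples per pair for estimating $Q^*$ in a tabular MDP (Azar et al., 2013). Features therefore let an efficient algorithm sample few pairs, but under these assumptions they do not let it sample much less at each pair. An inefficient algorithm needs only two samples there. The lower bounds apply to every algorithm that uses this sampling scheme. They do not apply to algorithms that call the generative model again at the next states.

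Section 2 sets the notation, Section 3 contains the upper bounds, and Section 4 contains the lower bounds, whose proofs are in the appendices.

## 2. Preliminaries

An MDP has a state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, a deterministic reward with $|r|\le1$, and a discount factor $\gamma=1-1/H$. Policies are deterministic. We write $z=(x,a)$ for a pair. For a distribution $\mu$ on pairs, we let $\mu f=\int f\,d\mu$, $\|f\|_{1,\mu}=\mu|f|$ and $\|f\|_\mu^2=\mu f^2$.

**Value functions.** We define
$$(\mathcal Tf)(z)=(1-\gamma)r(z)+\gamma\int P(dy|z)\max_af(y,a),\qquad (P^\pi f)(z)=\int P(dy|z)f(y,\pi(y)).$$
The unique bounded fixed point $Q^*$ of $\mathcal T$ takes values in $[-1,1]$. We write $V^*=\max_aQ^*(\cdot,a)$ and let $\pi^*$ be greedy for $Q^*$. The value $V^\pi$ of a policy is normalized in the same way.

**Approximation space.** The features are $\phi=(\varphi_1,\dots,\varphi_d)^\top$, and $f_\alpha=\phi^\top\alpha$. Throughout the paper, $Q^*=f_{\alpha^*}$ for an unknown $\alpha^*$.

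**Concentrability.** As in Maillard et al. (2010), let $C^\pi(\mu)=(1-\gamma)\|(I-\gamma P^\pi)^{-1}\|_\mu$, where the operator norm is taken over bounded measurable functions. Our lower bounds hold under the stronger condition
$$\mu P^{\pi_1}\cdots P^{\pi_t}\le C\mu\qquad\text{for all }t\ge1\text{ and all policies }\pi_1,\dots,\pi_t.\tag{1}$$
By Jensen's inequality, (1) gives $\|(P^\pi)^t\|_\mu\le\sqrt C$, and hence $C^\pi(\mu)\le\sqrt C$, for every $\pi$.

We denote by $\mathfrak M(d,A,C,H)$ the class of instances that satisfy (1) and have $|\mathcal A|\le A$, $\|\phi\|\le1$ and $\|\alpha^*\|\le\sqrt d$.

**Samples and learners.** A *block* is a tuple $(Z,R,Y_1,\dots,Y_k)$, where $Z\sim\mu$, $R=r(Z)$, and the $Y_j$ are independent draws from $P(\cdot|Z)$. A *$k$-sample learner* knows $\gamma$ and $\phi$, receives $n$ independent blocks, and returns a function $\hat Q$, which need not be linear. Its running time includes reading the data and evaluating $\hat Q$ at one state. In statements about time, states and features have polynomial bit length.

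The learner is *$\varepsilon$-accurate* on a class if, for every instance of the class, $\|\hat Q-Q^*\|_{1,\mu}\le\varepsilon$ with probability at least $2/3$.

## 3. Bellman Residual Minimization for the Optimal Value Function

The temporal difference of $f$ at the $j$-th next state of block $i$ is
$$\Delta_{ij}(f)=f(Z_i)-(1-\gamma)R_i-\gamma\max_af(Y_{ij},a).$$

### 3.1 The Double-Sampling Solution

The empirical residual $\mathcal B_n(f)=\frac1n\sum_i\Delta_{i1}(f)\Delta_{i2}(f)$ has mean $\mathcal B(f)=\|f-\mathcal Tf\|_\mu^2$. The next result is essentially known (Maillard et al., 2010; Duan et al., 2021). We include it to show that the instances of Section 4 are statistically easy.

**Proposition 1** *Consider an instance of $\mathfrak M(d,A,C,H)$, and let $\hat\alpha$ minimize $\mathcal B_n(f_\alpha)$ over $\|\alpha\|\le\sqrt d$. With probability $1-\delta$,*
$$\|f_{\hat\alpha}-Q^*\|_\mu^2=O\Big(CH^2d\sqrt{d\log(3n/\delta)/n}\Big).$$

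**Proof** On the ball, each summand of $\mathcal B_n$ is bounded by $9d$ and is $12\sqrt d$-Lipschitz in $\alpha$. The ball has a net of radius $\sqrt{d/n}$ with at most $(3\sqrt n)^d$ points. Hoeffding's inequality gives $\sup|\mathcal B_n-\mathcal B|=O(d\sqrt{d\log(3n/\delta)/n})$. Since $\mathcal B(Q^*)=0$, the residual $\mathcal B(f_{\hat\alpha})$ is of the same order. Finally, if $\pi$ is greedy for $f$, then
$$(I-\gamma P^{\pi})^{-1}(\mathcal Tf-f)\le Q^*-f\le(I-\gamma P^{\pi^*})^{-1}(\mathcal Tf-f),\tag{2}$$
because $\gamma P^\pi(Q^*-f)\le\mathcal TQ^*-\mathcal Tf\le\gamma P^{\pi^*}(Q^*-f)$. Hence $\|f-Q^*\|_\mu^2\le2CH^2\mathcal B(f)$. ■

### 3.2 The One-Sided Empirical Solution

The maximum in $\Delta_{ij}$ makes the squared residual nonconvex. A constraint on the sign of the residual is convex, which is the basis of approximate linear programming. However, $Q^*$ typically violates the sampled version of this constraint.

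We enlarge the space so that it contains a function that is close to $Q^*$ and satisfies all the sampled constraints. Let $\mathcal F_2$ be the span of the constant function, the features $\varphi_l$ and their products $\varphi_l\varphi_{l'}$. Its dimension is $D\le3d^2$. We say that $g\in\mathcal F_2$ *passes* block $i$ if
$$\sum_{j=1}^k\Delta_{ij}(g)\ge0,\qquad |g(Z_i)|\le2,\qquad |g(Y_{ij},a)|\le2\ \text{ for all }j,a.\tag{3}$$
The algorithm solves
$$\min\Big\{\frac1n\sum_{i=1}^ng(Z_i)\ :\ g\in\mathcal F_2\text{ passes every block}\Big\}.\tag{4}$$
With one auxiliary variable for each maximum, (4) is a linear program with $D+nk$ variables and $O(nk|\mathcal A|)$ constraints. Write $\bar g$ for the truncation of $g$ to $[-2,2]$. The output $\hat Q$ is the truncation of a solution.

### 3.3 Finite-Sample Analysis

The first lemma explains the products of features. A slightly concave function of $Q^*$ satisfies the Bellman inequality with a margin proportional to the variance of $V^*(Y)$. The margin is therefore large where the noise is large, and the algorithm does not have to know where that is.

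**Lemma 2** *Let $0<\lambda\le1/8$ and $g_\lambda=Q^*-\lambda(Q^*)^2+2\lambda\in\mathcal F_2$. Then $g_\lambda$ fails a block with probability at most $\exp(-\lambda^2k/(2H))$.*

**Proof** We have $|g_\lambda|\le2$. The map $\psi(v)=v-\lambda v^2$ is increasing on $[-1,1]$, so $\max_ag_\lambda(y,a)=\psi(V^*(y))+2\lambda$.

Fix $Z_i=z$. Let $v=\mathbb E[V^*(Y)|z]$, $\xi_j=V^*(Y_{ij})-v$ and $b=\psi'(v)\in[3/4,5/4]$. Since $Q^*(z)=(1-\gamma)r(z)+\gamma v$, convexity of the square gives $Q^*(z)^2\le1/H+\gamma v^2$. Thus
$$\psi(Q^*(z))-(1-\gamma)r(z)-\gamma\psi(v)\ge-\lambda/H.$$
Expanding $\psi$ around $v$ then yields
$$\frac1k\sum_j\Delta_{ij}(g_\lambda)\ge\frac\lambda H-\frac{\gamma S}k,\qquad\text{where }S=\sum_j(b\xi_j-\lambda\xi_j^2).$$
The variables $u_j=\lambda\xi_j/b$ are independent, centered and bounded by $1/3$, and $\lambda S/b^2=\sum_j(u_j-u_j^2)$. As $e^{u-u^2}\le1+u$ for $u\ge-1/2$, we have $\mathbb Ee^{\lambda S/b^2}\le1$. By Markov's inequality,
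$$\Pr(S>\lambda k/H)\le\exp\big(-\lambda^2k/(b^2H)\big),$$
and $b^2\le2$. ■

Conversely, a function that is rarely rejected at a pair violates the true inequality there by only $O(1/k)$.

**Lemma 3** *Let $|f|\le2$ and $(\mathcal Tf)(z)>f(z)+8/k$. Given $Z_i=z$, we have $\sum_j\Delta_{ij}(f)<0$ with probability at least $1/16$.*

**Proof** Write $-\sum_j\Delta_{ij}(f)=k(\mathcal Tf-f)(z)+S$, where $S$ is a sum of independent centered variables bounded by 4. It suffices that $S\ge-8$. Let $s^2=\mathbb ES^2$.

If $s^2\le16$, Chebyshev's inequality gives $\Pr(S\ge-8)\ge3/4$. Otherwise $\mathbb ES^4\le3s^4+16s^2\le4s^4$, and Hölder's inequality gives $\mathbb E|S|\ge s^3/\sqrt{\mathbb ES^4}\ge s/2$. Hence $\mathbb ES_+\ge s/4$, and $\Pr(S>0)\ge(\mathbb ES_+)^2/s^2\ge1/16$. ■

The last lemma collects two standard uniform bounds.

**Lemma 4** *There is an absolute constant $c_0$ with the following property. If $0<\eta<1$ and $n\ge c_0d^2\eta^{-1}\log(3nk|\mathcal A|/\delta)$, then with probability $1-2\delta/3$, for all $g\in\mathcal F_2$:*

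*(a) if $g$ passes the $n$ blocks, it fails a fresh block with probability at most $\eta$;*

*(b) $|\frac1n\sum_i\bar g(Z_i)-\mu\bar g|\le\sqrt\eta$.*

**Proof** A family of $L$ affine functions on $\mathbb R^D$ has at most $(2L+1)^D$ sign patterns. On $2n$ blocks, the signs of at most $10nk|\mathcal A|^2$ affine functions of $g$ determine the range constraints and the maximizing actions in (3). Given these signs, each block has one remaining affine constraint. There are thus at most $\Gamma=(21nk|\mathcal A|^2)^{2D}$ pass/fail patterns. By the bound for consistent hypotheses (Blumer et al., 1989), (a) fails with probability at most $2\Gamma\,2^{-\eta n/2}$.

The uniform deviation bound for a truncated vector space of dimension $D$ (Györfi et al., 2002, Theorems 9.1, 9.4 and 9.5) shows that (b) fails with probability at most $(c/\eta)^{D+1}e^{-n\eta/c}$, for an absolute constant $c$. Both probabilities are at most $\delta/3$ when $c_0$ is large enough. ■

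We can now state the upper bound.

**Theorem 5** *There is an absolute constant $c_1$ with the following property. Assume that $Q^*$ is linear in $\phi$ and that $C^{\pi^*}(\mu)\le C_*$. Let $\varepsilon,\delta\in(0,1)$. If*
$$k\ge\frac{128H}{\varepsilon^2}\log\frac{3n}\delta\qquad\text{and}\qquad n\ge c_1\frac{d^2C_*^2H^2}{\varepsilon^2}\log\frac{3nk|\mathcal A|}\delta,$$
*then with probability $1-\delta$ the program (4) is feasible and $\|\hat Q-Q^*\|_{1,\mu}\le\varepsilon$.*

**Proof** Set $\lambda=\varepsilon/8$ and $\eta=(\lambda/(16HC_*))^2\le\lambda^2$. By Lemmas 2 and 4, with probability $1-\delta$ the function $g_\lambda$ is feasible and both (a) and (b) hold. We work on this event.

Truncation does not change a feasible function at the $Z_i$. Optimality and (b) therefore give
$$\mu\hat Q\le\mu g_\lambda+2\lambda\le\mu Q^*+4\lambda.$$

Let $E=\{z:(\mathcal T\hat Q)(z)>\hat Q(z)+8/k\}$. If the solution of (4) passes a fresh block, it equals $\hat Q$ at all the points of that block, so the temporal differences of $\hat Q$ have a nonnegative sum. Lemma 3 and (a) then give $\mu(E)\le16\eta$. Since $\mathcal T\hat Q-\hat Q\le8/k+4\cdot\mathbf 1_E$, the upper bound in (2) yields
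$$\mu(Q^*-\hat Q)_+\le\frac{8H}k+4HC_*\sqrt{\mu(E)}\le2\lambda.$$
Hence $\|\hat Q-Q^*\|_{1,\mu}=\mu(\hat Q-Q^*)+2\mu(Q^*-\hat Q)_+\le8\lambda$. ■

**Remark 1** Without the products of features, the natural feasible point is $Q^*$ plus a constant of order $H/\sqrt k$, which leads to $k\approx H^2/\varepsilon^2$. The saving is that of the law of total variance (Azar et al., 2013). Xi and Xie (2026) obtain it by testing each candidate against its own empirical variance, which is not a convex constraint. The term $-\lambda(Q^*)^2$ obtains it inside a linear program. Its role resembles that of the Lyapunov functions of de Farias and Van Roy (2003).

**Remark 2** Maillard et al. (2010) observe that truncation can increase the residual, and they assume a lower bound on the eigenvalues of the Gram matrix instead. Here (3) makes truncation inactive on almost every block, so Theorem 5 needs no condition on eigenvalues or norms.

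**Corollary 6** *Let $\rho$ be an initial distribution. Assume in addition that the normalized discounted state occupancy of every policy started from $\rho$ is at most $C'\mu(\cdot,a)$, for every $a$. On the event of Theorem 5, the greedy policy $\hat\pi$ of $\hat Q$ satisfies $\rho(V^*-V^{\hat\pi})\le HC'\varepsilon$.*

**Proof** The loss is $H$ times the mean of $V^*(x)-Q^*(x,\hat\pi(x))$ under the occupancy of $\hat\pi$. This gap is at most $\sum_a|\hat Q-Q^*|(x,a)$. ■

## 4. Computational Lower Bounds

### 4.1 Dependence on the Horizon

In learning parity with noise, $\mathrm{LPN}_m$, the secret is $\theta\in\{\pm1\}^m$. A sample is a pair $(S,\ \xi\prod_{l\in S}\theta_l)$, where $S$ is a uniform subset of $\{1,\dots,m\}$ and $\xi$ is an independent sign with mean $1/2$. The goal is to find $\theta$ from as many samples as desired. The following assumption is standard (Blum et al., 1993).

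**Assumption 1** *No polynomial-time algorithm solves $\mathrm{LPN}_m$ with probability $2/3$ for every secret.*

**Theorem 7** *Let $m\ge2$, $k\ge1$ and $H>2^{12}km^7$ be integers. Suppose that a $k$-sample learner runs in time $T\le2^{m/2}/5$ and is $\frac1{100}$-accurate on $\mathfrak M(m+1,2,30,H)$. Then $\mathrm{LPN}_m$ can be solved with probability $2/3$ in time $T\cdot\mathrm{poly}(m,\log H)$.*

*The same holds if the learner instead returns, with probability $2/3$, a policy with $\rho(V^*-V^{\hat\pi})\le\frac1{100}$, where $\rho$ is the state marginal of $\mu$.*

*In particular, under Assumption 1 and for any fixed $c\ge1$, neither task can be done in time $\mathrm{poly}(d,H)$ with $k\le H^{1-1/c}$.*

The proof is in Appendix A. The idea is as follows. A state whose value is proportional to $\theta_l$ occasionally exits to an absorbing state, and the direction of the exit would normally reveal $\theta_l$. Half of the sampled states exit in the wrong direction. They make up the difference by rare visits to states where the maximum over two actions correlates with a parity of $\theta$. Counting these visits would identify the states that can be trusted, but that takes nearly $H$ next states.

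**Remark 3** The action-value version of the policy iteration algorithm of Maillard et al. (2010) is an efficient 2-sample learner. Our instances satisfy the regularity conditions of its analysis: $C^\pi(\mu)<6$ and $\|P^\pi\|_\mu<6$ for all $\pi$, and the eigenvalues of the Gram matrix are at least $1/(480m)$. Under Assumption 1, the approximation errors of the intermediate policies in their Theorem 8 therefore cannot be replaced by that of $Q^*$, for this or any other efficient 2-sample learner.

### 4.2 Joint Dependence on the Horizon and the Accuracy

A *literal* is an index $\ell\in\{\pm1,\dots,\pm m\}$, with the convention $\theta_{-l}=-\theta_l$. Let $q$ be a law on $\{\pm1\}^L$. A *$q$-planted clause* is obtained by drawing $L$ distinct variables uniformly, in order, and signing them so that $(\theta_{\ell_1},\dots,\theta_{\ell_L})\sim q$. The law $q$ is *$t$-wise uniform* if any $t$ of its coordinates are jointly uniform.

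**Assumption 2** *For every $c$ there is a $t$ with the following property. For every fixed $L$ and every $t$-wise uniform $q$ with full support, no algorithm running in time $O(m^c)$ distinguishes, with advantage $1/10$ for all large $m$, independent $q$-planted clauses (for a uniform $\theta$) from uniform clauses.*

This is a form of the planted constraint satisfaction conjecture. Feldman et al. (2018) prove lower bounds of order $m^{\Omega(t)}$ for statistical algorithms. Full support excludes noiseless parities, which Gaussian elimination solves.

**Theorem 8** *Under Assumption 2, for every $c\ge1$ there are constants $A$, $C$ and $\varepsilon_0>0$ with the following property. Let $H\ge4$, $1/\varepsilon\ge1/\varepsilon_0$ and $k\ge1$ be integer functions of $d$, bounded by $d^c$ and computable in time $d^c$, such that*
$$k\le d^{-1/c}\,\frac H{\varepsilon^2}.$$
*Then no $k$-sample learner with running time $d^c$ is $\varepsilon$-accurate on $\mathfrak M(d,A,C,H)$ for all large $d$.*

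The proof is in Appendix B. The constants $A$ and $C$ do not depend on $d$, so the theorem applies to any learner whose time is a fixed polynomial in $(d,A,C,H,1/\varepsilon)$. It includes the case of a fixed discount factor $\gamma=3/4$.

**Remark 4** The two reductions use several known devices. States with hidden types appear in Foster et al. (2022), and moment matching by polynomials is a standard tool (e.g., Wu and Yang, 2019). Applebaum et al. (2009) showed that noisy parities can encrypt affine functions of their own key. Klivans and Sherstov (2009) and Daniely et al. (2014) derive hardness of learning from cryptosystems and from random constraint satisfaction. The new step is to combine these devices in an MDP that satisfies the optimal Bellman equation exactly, satisfies (1), and stays hard until $k$ nearly reaches the value in Theorem 5.

## 5. Conclusion and comparison with double sampling

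For a fixed policy with a linear value function, two next states give both a statistical guarantee and an efficient algorithm. For a linear $Q^*$, they give the statistical guarantee but, under Assumption 1, no efficient algorithm. The program (4) is efficient with $\tilde O(H/\varepsilon^2)$ next states. Under Assumption 2, and for $H$ and $1/\varepsilon$ polynomial in $d$, no learner that is polynomial in all the parameters improves on this number by a power of $d$.

Two questions remain. First, the bounds match for estimating $Q^*$ but not for finding a policy. At constant accuracy and concentrability, Theorem 7 and Corollary 6 place the number of next states for that task between $H^{1-o(1)}$ and $\tilde O(H^3)$. Second, we do not know how much branching an efficient learner needs if it may continue simulating from the next states.

## Appendix A. Proof of Theorem 7

**Step 1: Fix conventions for both appendices.** Let $d=m+1$, $\alpha^*=(1,\theta)$ and $\kappa=1/(H-1)$, so that $1+\kappa=1/\gamma$.

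We give each pair a *value*, which is a known affine function of $\theta$. Its coefficients are the features of the pair. There are two absorbing states $\top_\pm$, with reward and value $\pm1$, and all other rewards are zero. To prove that the values equal $Q^*$, it suffices to check that the value of every other pair is $\gamma$ times the expected maximal value at the next state.

Some states carry a hidden variable $s$ from a finite set $\mathcal S$. Such a state consists of a visible part and a *tag* $\varsigma(s,v)$. Here $v\in\{0,1\}^m$ is a nonce, drawn uniformly whenever the state is generated, and $\varsigma$ is a permutation of $\mathcal S\times\{0,1\}^m$ that is part of the instance. Features depend only on the visible part.

A learner that succeeds for every $\varsigma$ also succeeds for a uniformly random one. In that case, if the nonces drawn are distinct, the tags form a uniform sample without replacement that is independent of the visible and hidden variables. Replacing at most $T$ tags by independent uniform ones thus changes the law of the data by at most $T^22^{-m}$ in total variation.

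**Step 2: Hide a number in a maximum.** Let $U$ be the uniform law of $w=(z^+,z^-,u)$, where $z^\pm\in\{0,1\}^m$ and $u\in\{0,\dots,2m-1\}$. Define
$$N_w=\sum_{l=1}^m\Big(z_l^+\frac{1+\theta_l}2+z_l^-\frac{1-\theta_l}2\Big),\qquad t_w=\frac{N_w-u}{4m},\qquad\chi_w=-(-1)^{N_w-u}.$$
The function $t_w$ is affine in $\theta$. In absolute value, its constant term is at most $1/2$ and its other coefficients are at most $1/(8m)$.

Under $U$, $N_w$ is binomial $(m,1/2)$ and independent of $u$. So $\mathbb E_U\chi_w=0$, and $\bar t=\mathbb E_U|t_w|\le1/2$ does not depend on $\theta$. For $0\le N\le m$,
$$\sum_{u=0}^{2m-1}(-1)^{N-u}|N-u|=(-1)^N\big(N-m+\tfrac12\big)-\tfrac12.$$
The first term has zero binomial mean when $m\ge2$, so $\mathbb E_U[\chi_w|t_w|]=1/(16m^2)$. For $|b|\le1$, define the law $G_b(w)=U(w)(1+b\chi_w/2)$. Then
$$\mathbb E_{G_b}|t_w|=\bar t+\frac b{32m^2}.\tag{5}$$

One LPN sample $(S,y)$ gives a draw from $G_1$. Take $z^+$ uniform, set $z^-=z^+\oplus\mathbf 1_S$, and take $u$ uniform subject to $(-1)^u=-(-1)^{\sum_lz_l^+}y$. Since $(-1)^{N_w}=(-1)^{\sum_lz_l^+}\prod_{l\in S}\theta_l$, we get $\chi_w=\xi$, as required.

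Negating $y$ negates $\chi_w$, and replacing $S$ by $S\triangle\{l\}$ multiplies it by $\theta_l$. We can therefore sample $G_{\pm1}$, and $G_{\theta_\ell}$ for any literal $\ell$, without knowing $\theta$.

**Step 3: Match moments.** Let $\omega_0=1$, and for $1\le s\le m$ let
$$\omega_s=-\prod_{1\le l\le m,\ l\ne s}\frac{l^4}{l^4-s^4}.$$
Lagrange interpolation at the nodes $1^4,\dots,m^4$ shows that
$$\sum_{s=0}^m\omega_sF(s^4)=0\quad\text{for every polynomial }F\text{ of degree less than }m.\tag{6}$$
Moreover,
$$\prod_{l\ne s}\frac{l^2}{|l^2-s^2|}=\frac{2(m!)^2}{(m-s)!(m+s)!}\le2,\qquad\prod_{l\ne s}\frac{l^2}{l^2+s^2}\le2^{1-s}.$$
Hence $\sum_{s\ge1}|\omega_s|\le4$. By (6), the positive and negative parts of $\omega$ have the same mass. We denote their normalizations by $\nu_+$ and $\nu_-$. Note that $\nu_-(0)=0$.

**Step 4: Build the instance.** Fix the index $i$ of the bit to be recovered, and let $\mathcal A=\{\pm1\}$. Set
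$$h_j=\frac{m+j}{4m}\quad(0\le j\le m),\qquad\sigma=\frac1{8m},\qquad p_s=512m^3s^4\kappa\le\frac1{8k}.$$
There are three kinds of non-absorbing states.

*Waiting states* have a visible part $(j,\ell)$, made of a level $0\le j\le m$ and a literal, and a hidden type $s\in\{0,\dots,m\}$. Both actions have value $h_j\theta_\ell$. Put $e=\mathrm{sign}(\omega_s)\theta_\ell$. The next state is:

- $\top_\pm$, with probability $\kappa(1\pm2h_je)/2$;
- with probability $p_s$, the choice state $(j,\ell,w)$, where $w\sim G_b$ and $b=h_j(\theta_\ell-e)/s^4$;
- otherwise, a fresh waiting state $(j,\ell)$ of type 0.

For $s=0$ we have $e=\theta_\ell$, and the second case does not occur. At level $m$, all types follow the rule for type 0.

*Choice states* $(j,\ell,w)$ exist for $j<m$. Action $a$ has value $h_j\theta_\ell+\sigma(at_w-\bar t)$. Write $at_w-\bar t=v_0+\sum_lv_l\theta_l$, where $|v_0|\le1$ and $|v_l|\le1/(8m)$. The next state is:

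- a type-0 waiting state $(j+1,\ell)$, with probability $h_j/(\gamma h_{j+1})$;
- a type-0 waiting state $(j+1,\mathrm{sign}(v_l)l)$, with probability $\sigma|v_l|/(\gamma h_{j+1})$, for each $l$;
- $\top_{\mathrm{sign}(v_0)}$, with probability $\sigma|v_0|/\gamma$;
- otherwise, a uniformly chosen absorbing state.

The listed probabilities add up to at most $(h_j+\sigma)/(\gamma h_{j+1})$. This is at most 1, because $h_{j+1}=h_j+2\sigma$ and $H\ge4m$.

The *root* $x_0$ has value $\gamma a\theta_i/4$ under action $a$, and moves to a type-0 waiting state $(0,ai)$.

The Bellman equation holds by construction at the root and at the choice states. At a waiting state, (5) shows that the expected maximal next value is
$$(1-\kappa)h_j\theta_\ell+2\kappa h_je+2\kappa h_j(\theta_\ell-e)=h_j\theta_\ell/\gamma.$$
So the values equal $Q^*$. All feature vectors have norm at most 1.

**Step 5: Check concentrability.** Define a law on literals by $\varrho(\ell)=\frac1{4m}+\frac14\mathbf 1\{\ell=\pm i\}$. Let the measure $\bar\mu$ give:

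- mass 1 to each of $x_0$, $\top_+$ and $\top_-$;
- mass $2^{-j}\varrho(\ell)|\omega_s|$ to the waiting states $(j,\ell)$ of type $s$, spread evenly over nonces;
- mass $2^{-j}\varrho(\ell)U(w)$ to the choice state $(j,\ell,w)$.

Its total mass lies between 5 and 15. Let $\mu$ be its normalization, combined with a uniform action. The absorbing states and the waiting states of level 0 give the eigenvalue bound in Remark 3.

Start the process from $\bar\mu$ and choose actions in any way. After time 0, the root and the waiting states of nonzero type have no mass, and each absorbing state has mass at most 15. Choice states receive mass only at time 1, and then at most $4\cdot\frac18\cdot\frac32\,\bar\mu\le\bar\mu$.

It remains to bound the mass that ever enters the type-0 waiting states $(j,\ell)$. In units of $2^{-j}\varrho(\ell)$, it has three sources.

- The initial waiting states contribute at most 5.
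- If $j=0$, the root contributes at most 4.
- If $j\ge1$, the choice states of level $j-1$ contribute at most 8. Indeed, those with literal $\ell'$ carry total mass at most $4\cdot2^{-j}\varrho(\ell')$, and they move to literal $\ell$ with probability at most $\mathbf 1\{\ell=\ell'\}+\varrho(\ell)$.

Nonces are uniform, so the state measure is at most $15\bar\mu$ at all times. With two actions, (1) holds with $C=30$.

**Step 6: Simulate the data.** We replace tags by uniform ones. The law of the visible part of $Z$ does not depend on $\theta$. Neither do the transitions from the root, the choice states and the absorbing states. A waiting state of level $m$ is drawn with probability at most $2^{-m}$, and then we abort.

Consider a waiting state $(j,\ell)$ with $j<m$. By Step 3, $e$ is a uniform sign. The type has law $\nu_+$ given $e=\theta_\ell$, and law $\nu_-$ given $e=-\theta_\ell$.

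The simulator draws a uniform sign $e$ and an independent type $s\sim\nu_-$. It then generates $k$ transitions by the rule of Step 4 with these $e$ and $s$. This requires only LPN samples, since $G_b$ is the mixture of $G_{\theta_\ell}$, $G_{-e}$ and $U$ with weights $h_j/s^4$, $h_j/s^4$ and $1-2h_j/s^4$.

When $e=-\theta_\ell$, the simulation is exact. When $e=\theta_\ell$, we have $b=0$, and the law of one transition is $\Pi+p_s\Lambda$. Here $\Pi$ is a probability measure, $\Lambda$ is a difference of two probability measures, and neither depends on $s$. Expand $(\Pi+p_s\Lambda)^{\otimes k}$ in powers of $p_s$. By (6), the terms of degree less than $m$ have the same mean under $\nu_+$ and $\nu_-$. The total variation error of the block is thus at most
$$\sum_{l\ge m}\binom kl(2p_m)^l\le\sum_{l\ge m}4^{-l}\le2^{-m}.$$
Since $n(k+1)\le T$, the error over the whole dataset is at most $(T^2+2T)2^{-m}\le0.08$.

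**Step 7: Recover the secret.** The two actions at the root differ in value by $\gamma/2$, and each has $\mu$-mass at least $1/30$. An estimate that does not rank them correctly has error at least $\gamma/60>1/100$. A policy that takes the wrong one loses at least $\gamma/30$.

On the simulated data, the learner therefore reveals $\theta_i$ with probability at least $2/3-0.08>0.58$. A majority vote over $O(\log m)$ independent runs, for each $i$, recovers $\theta$. All probabilities used by the simulator are rationals computable in time $\mathrm{poly}(m,\log H)$.

For the last claim of the theorem, take $H=\lceil(2^{13}m^7)^c\rceil$. ■

## Appendix B. Proof of Theorem 8

We use the conventions in Step 1 of Appendix A; all other notation is local. Fix an integer $t>4c^2$, to be increased in Step 5. Implicit constants depend only on $t$ and $c$.

**Step 1: Construct a law with factorized moments.** Let $B$ be a large even integer and $M=B(t+1)$. Split $M$ coordinates into $B$ groups of size $t+1$. For $\tau\in\{\pm1\}^M$, let $N(\tau)$ be the number of minus signs, and let $O(\tau)$ be the number of groups whose product is $-1$.

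We claim that there is a law of $(N,O)$ with full support on $\{0,\dots,M\}\times\{0,\dots,B\}$ such that $W=4N-O$ satisfies
$$\mathbb E[F_1(N)F_2(W)]=\mathbb E_{N\sim\mathrm{Bin}(M,1/2)}[F_1(N)]\ \mathbb E[F_2(W)]\tag{7}$$
for all polynomials $F_1,F_2$ of degree at most $t$.

We work in the coordinates $(N,W)$ and write $\mathcal R$ for the required support. Let $N_0=M/2$ and $W_0=2M-B/2$. Let $\Theta$ be the product of the binomial law and the uniform law on $\{W_0,\dots,W_0+t\}$.

For $B\ge10t$, every point of the support of $\Theta$ with $|N-N_0|\le B/10$ lies in $\mathcal R$. By Hoeffding's inequality, $\Theta(\mathcal R^c)\le2e^{-B/(50(t+1))}$. The grid $\{N_0,\dots,N_0+t\}\times\{W_0,\dots,W_0+t\}$ lies in $\mathcal R$, and each of its points has $\Theta$-mass of order $B^{-1/2}$.

Restrict $\Theta$ to $\mathcal R$ and add mass $2^{-B}$ at every point of $\mathcal R$. Then restore the mixed moments of $\Theta$, up to degree $t$ in each variable, by adding a signed measure on the grid. Lagrange interpolation gives such a measure. The basis polynomials are bounded by $(5M)^{2t}$ at all the points involved, so its weights are exponentially small in $B$. For large $B$, the result is a probability law that is positive on $\mathcal R$. It has the moments of the product law $\Theta$, which proves (7). We fix such a $B$.

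Let $q$ be the law of $(\tau,\tau')$ obtained as follows. Draw $(N,O)$. Then draw $\tau$ and $\tau'$ independently and uniformly, subject to $N(\tau)=N$ and $O(\tau')=O$. This law has full support. Let $q_{\min}$ be its smallest mass.

**Step 2: Build the instance.** The action set is $\mathcal A=\{a\in\{\pm1\}^M:O(a)=0\}$. Set
$$A=|\mathcal A|,\qquad\varepsilon_0=\frac1{6000AM},\qquad\varepsilon'=600AM\varepsilon,$$
$$p=\kappa/\gamma,\qquad p'=3\kappa-p\in[\kappa,2\kappa],\qquad\lambda=10\varepsilon'\kappa/p'\le1.$$
For a clause $y$ of $M$ literals on distinct variables, let $\theta_y\in\{\pm1\}^M$ be the vector of their values, and let $\bar\theta_y$ be its mean. Let $ay$ be the clause obtained by multiplying the literals by the signs $a$. There are two kinds of non-absorbing states.

A *choice state* is a clause $y$. Action $a$ has value $\gamma\varepsilon'\bar\theta_{ay}$. It leads to a waiting state with visible part $ay$, whose hidden variable is a uniform clause on variables outside $y$. In each group of $\theta_y$ with product $-1$, every action must leave at least one minus sign, and in the other groups it need leave none. The maximal value at $y$ is therefore $\gamma\varepsilon'(1-2O(\theta_y)/M)$.

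A *waiting state* has a visible clause $y$ and a hidden clause $y'$ on disjoint variables. All actions have value $\varepsilon'\bar\theta_y$. Put
$$W=4N(\theta_y)-O(\theta_{y'}),\qquad\beta=\frac{3-2W/M}{10}\in\Big[-\frac12,\frac12\Big].$$
With probability $p$, the next state is the choice state $y'$. With probability $p'(1\pm\lambda\beta)/2$, it is $\top_\pm$. Otherwise the state, including its tag, is unchanged.

At a waiting state, the expected maximal next value is
$$\varepsilon'\Big[(1-3\kappa)\bar\theta_y+\kappa\Big(1-\frac{2O(\theta_{y'})}M\Big)+\kappa\Big(3-\frac{2W}M\Big)\Big]=(1+\kappa)\varepsilon'\bar\theta_y.$$
Thus the values equal $Q^*$.

Under $\mu$, the action is uniform, and the state is absorbing, a choice state or a waiting state with probability $1/3$ each. States of the first two kinds are uniform. For a waiting state, $(y,y')$ is a $q$-planted clause.

The kind of the state, the variables of its clauses and its nonce form a Markov chain that does not depend on the actions. Given the kind, the variables and the nonce are uniform at all times, so a policy can influence only signs. Hence (1) holds with $C=3A/q_{\min}$.

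**Step 3: Show that a few coin flips keep the clause $t$-wise uniform.** Given $(\tau,\tau')\sim q$, let $\xi=(\xi_1,\dots,\xi_t)$ be independent signs with mean $\beta$. Let $q_\xi$ be the conditional law of $(\tau,\tau')$ given $\xi$. It has full support. We check that it is $t$-wise uniform, that is, that every nonempty product of at most $t$ coordinates has mean zero.

The likelihood of $\xi$ is a polynomial of degree $t$ in $W$. If the product involves $\tau'$, it already has mean zero given $\tau$ and the group products of $\tau'$, since the groups have size $t+1$. If it involves only $\tau$, its mean given $(N,O)$ is a polynomial in $N$ of degree at most $t$ whose binomial mean is zero. Then (7) applies.

**Step 4: Simulate the data.** Once tags are replaced by uniform ones, only the blocks at waiting states depend on $\theta$. For such a block, draw $\xi$ from its marginal law and let $(y,y')$ be a $q_\xi$-planted clause. Using the known probabilities, decide which of the $k$ transitions stay, which move to $y'$, and which are absorbed. Let $K$ be the number absorbed.

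It remains to produce $K$ signs $\zeta_1,\dots,\zeta_K$ that, given $(y,y')$, are independent with mean $\lambda\beta$. Put $K_1=d^{1/(2c)}kp'$. There are three cases.

(i) If $K\le t$, let $\zeta_l$ equal $\xi_l$ with probability $\lambda$, and be uniform otherwise. This is exact.

(ii) If $K>\max(t,K_1)$, abort. By the Chernoff bound, this has probability at most $(e\,d^{-1/(2c)})^t$ for large $d$.

(iii) If $t<K\le K_1$, put $s=\lambda\sqrt K$. The hypothesis on $k$ gives $s=O(d^{-1/(4c)})$. With respect to the uniform law on $\{\pm1\}^K$, the target density is
$$\prod_{l=1}^K(1+\lambda\beta\zeta_l)=\sum_{l=0}^K(\lambda\beta)^lE_l(\zeta),$$
where $E_l$ is the elementary symmetric polynomial of degree $l$, and $\|\lambda^lE_l\|_2\le s^l$. Define
$$\Sigma_\xi(\zeta)=\sum_{l=1}^t\lambda^l\,\xi_1\cdots\xi_l\,E_l(\zeta).$$
The mean of $1+\Sigma_\xi$ given $(y,y')$ is the target density truncated at degree $t$. It is therefore within $O(s^{t+1})$ of the target in $L_1$.

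Let $\bar\Sigma_\xi$ be $\Sigma_\xi$ clipped to $[-1,1]$. We draw $\zeta$ by rejection sampling from the density proportional to $1+\bar\Sigma_\xi$. A polynomial $F$ of degree at most $t$ in uniform signs satisfies $\|F\|_t\le(t-1)^{t/2}\|F\|_2$ (O'Donnell, 2014, Theorem 9.21). Hence
$$\|\Sigma_\xi-\bar\Sigma_\xi\|_1\le\|\Sigma_\xi\|_t^t=O(s^t).$$
Since $\Sigma_\xi$ has mean zero in $\zeta$, the normalizing constant is $1+O(s^t)$.

Overall, each block is simulated within $O(d^{-t/(4c)})$ in total variation. There are at most $d^c$ blocks and $t>4c^2$, so the total error, including that of the tags, is $o(1)$.

**Step 5: Build the distinguisher.** For $b=\pm1$, let $q^b(\tau)=2^{-M}(1+0.98\,b\prod_l\tau_l)$. These two laws have full support and are $t$-wise uniform. Let $q^{\mathrm{all}}$ be the product of $q^{+1}$, $q^{-1}$ and all the $q_\xi$. It has the same two properties. A fresh $q^{\mathrm{all}}$-planted clause supplies a planted clause for any one factor, so a source of $q^{\mathrm{all}}$-planted clauses is all that we need.

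The distinguisher simulates the data as in Step 4 and runs the learner, with time limit $d^c$. It then draws a uniform sign $b$ and a fresh clause $y$ from the factor $q^b$. It rounds $\hat Q(y,\mathbf 1)$, at the choice state $y$, to the nearest number of the form $\gamma\varepsilon'(1-2\hat N/M)$ with $\hat N$ an integer. It accepts if $(-1)^{\hat N}=b$.

If the source is uniform, $b$ is independent of $(\hat Q,y)$. The acceptance probability is then at most $1/2$.

Now suppose that the source is planted. Averaged over $b$, the clause $y$ is uniform, and $b=(-1)^{N(\theta_y)}$ with probability $0.99$. A rounding error requires $|\hat Q-Q^*|(y,\mathbf 1)\ge\varepsilon'/(2M)$. When $\|\hat Q-Q^*\|_{1,\mu}\le\varepsilon$, Markov's inequality bounds its probability by $3A\varepsilon\cdot2M/\varepsilon'=0.01$. The acceptance probability is thus at least $\frac23\cdot0.98-o(1)>0.6$ for large $d$.

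The distinguisher runs in time $O(m^{c'})$, where $c'$ depends only on $c$; the choice of $t$ affects only the constant factor. Taking $t$ at least as large as the value that Assumption 2 assigns to $c'$ gives a contradiction. ■
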